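# Dual Approximations of Every Order for Planar Obstacle Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

Hager [11] proved that dual finite element approximations to a convex control problem reach any prescribed order when the grid points may move, provided that the state constraints switch finitely often and the multipliers are piecewise smooth. We prove such an estimate in two independent variables, for the obstacle problem for the Laplacian. The force is smooth and the constraint is inactive on the boundary of the domain. Nothing else is assumed about the contact set, and the force may vanish or change sign. For all $k\ge2$ and $\beta>0$, multipliers of degree $k-2$, on a uniform grid cut by $O(h^{-\beta})$ suitably placed algebraic curves, give the control with error $O(h^k)$ and the cost with error $O(h^{2k})$.

Section 1 states the problem and Section 2 collects general estimates. Section 3 treats a free boundary confined to a thin strip, and Section 4 removes this confinement. Section 5 approximates the multiplier and the state, and Section 6 gives the convergence rates.

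## 1. The Control Problem

Let $D\subset\mathbb R^2=\mathbb C$ be a bounded Lipschitz domain, let $f\in C^2(\bar D)$, and let $g$ be a Lipschitz function with $g>0$ on $\partial D$. Consider the problem

$$\text{minimize}\quad \mathcal C(u)=\int_D\left(\tfrac12|\nabla u|^2+fu\right)\quad\text{subject to}\quad u\ge0,\quad u\in g+H^1_0(D). \tag{1.1}$$

The state is $u$ and the control is $\nabla u$. The optimal state $u^*$ has a compact contact set $\Lambda=\{u^*=0\}\subset D$, and the multiplier is $\lambda^*=f-\Delta u^*=f1_\Lambda\ge0$; see [12].

On fixed grids, the classical rates are $O(h)$ for linear elements [7] and $O(h^{3/2-\varepsilon})$ for quadratic elements [3]. The unknown boundary of $\Lambda$ is what limits the order; compare the experiments in [10]. To place a grid along this boundary, one must know how complicated it can be.

The regularity theory addresses this question under *strict complementarity*, that is, $f>0$ on $\Lambda$. The free boundary is then smooth outside a singular set [5], whose structure is studied in [8, 9]. In the plane, Sakai [16] classified the singularities for analytic $f$, while Schaeffer [17] found smooth $f>0$ for which $\Lambda$ has infinitely many components. Particular degenerate forces are treated in [14, 19].

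For general smooth $f$, every compact subset of $D$ is a contact set: take a smooth $u\ge0$ with that zero set and put $f=\Delta u$. We know of no earlier estimate of unlimited order in this generality.

We show that the part of $\Lambda$ which carries the multiplier is always simple. For smooth $f$, all but $\varepsilon$ of the mass of $\lambda^*$ lies on a subset of $\Lambda$ cut out by $O(\varepsilon^{-\beta})$ algebraic curves of bounded degree (Theorem 5.1). This follows from an estimate for polynomial forces that is uniform over all coefficients and all solutions (Theorem 4.1).

The proof borrows several ideas:

- the Signorini problem as a model for thin contact sets [8];
- its treatment by complex variables, which goes back to Lewy [13];
- derivative bounds for semialgebraic functions [20];
- Weiss's monotonicity formula [18], and cone splitting as in [6].

Like Result 5 of [11], our estimates concern well-placed grids. We do not bound the work needed to find them.

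## 2. Abstract Error Estimates

For $\lambda\in L^2(D)$, define

$$\mathcal L(\lambda)=\min\{\mathcal C(u)-\langle\lambda,u\rangle:\ u\in g+H_0^1(D)\},$$

and let $u(\lambda)$ be the minimizer. Write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$ on $H^1_0(D)$. The estimates of [11, Section 4] here become identities.

**LEMMA 2.1.** *We have $\|\nabla(u(\lambda)-u^*)\|=\|\lambda-\lambda^*\|_{-1}$ and*

$$\mathcal C(u^*)-\mathcal L(\lambda)=\tfrac12\|\nabla(u(\lambda)-u^*)\|^2+\langle\lambda,u^*\rangle. \tag{2.1}$$

*Proof.* The first identity follows from $\Delta u(\lambda)=f-\lambda$. For the second, expand the quadratic $\mathcal C-\langle\lambda,\cdot\rangle$ about its minimizer. ∎

Write $z=x+iy$, let $B(z,t)$ be an open disc, and put $B_t=B(0,t)$. A pair $(u,f)$ of continuous functions on an open set is a *solution* if $u\ge0$ and $\Delta u\le f$, with equality where $u>0$. We use these standard facts [12, 15].

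(i) $\Delta u=f1_{\{u>0\}}$, and $f\ge0$ where $u=0$.

(ii) If $|f|\le1$ in $B_R$ and $u$ has a zero in $\bar B_t$, $t<R$, then $\|u\|_{C^{1,1/2}(B_t)}\le C(t,R)$. This follows from Harnack's inequality and interior estimates.

(iii) If $z\in\overline{\{u>0\}}$ and $f\ge\theta>0$ in $B(z,t)$, then $\sup_{B(z,t)}u\ge\theta t^2/4$.

The set to be approximated is

$$Z=\partial\{u>0\}\cup\{u=f=0\},$$

where the boundary is taken relative to the open set.

**LEMMA 2.2.** *A locally uniform limit of solutions is a solution. A compact set that misses its set $Z$ also misses the corresponding sets of all late terms of the sequence.*

*Proof.* The first assertion is immediate. Near a point outside $Z$, either $u>0$, or $u\equiv0$ and $f>0$. The first condition persists by uniform convergence, and the second persists on a smaller disc by (iii). ∎

Call a set or function *tame* if it is semialgebraic and the number and degrees of its defining polynomials are bounded by a constant. Their coefficients are unrestricted. We use the following properties [2].

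- First-order definitions of bounded length preserve tameness.
- Tame families of nonempty sets have tame selections.
- For fixed $j$, the domain of a tame function of one variable splits into boundedly many points and intervals on which the function is smooth and its first $j$ derivatives keep their signs.

If $\phi^{(j)}$ and $\phi^{(j+1)}$ keep their signs on an interval $I$, then

$$|\phi^{(j)}(x)|\le C\operatorname{dist}(x,\partial I)^{-j}\sup_I|\phi|. \tag{2.2}$$

To see this, take a $j$-th difference on the side of $x$ where $|\phi^{(j)}|$ increases.

Finally, the Remez inequality [4] states that, for a polynomial $p$ of degree at most $n$ and a subset $A$ of positive measure in a fixed interval or square $T$,

$$\sup_T|p|\le C|A|^{-n}\sup_A|p|. \tag{2.3}$$

## 3. Approximation in a Thin Strip

Put $a=1/100$. Given $\delta>0$, an interval is *long* if its length is at least $\delta^a$, and *short* otherwise.

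**THEOREM 3.1.** *Given integers $M,m\ge1$ and $\gamma>0$, there are $d$ and $\delta_0>0$ with the following property. Let $(u,f)$ be a solution in $B_4$, where $f$ is a nonzero polynomial of degree at most $M$. Suppose that $Z\subset\{|y|<\delta\}$ with $\delta\le\delta_0$.*

*Then $[-2,2]$ has a partition into at most $\delta^{-\gamma}$ intervals such that each long interval $J$ carries at most $3M+3$ real polynomials $\phi_i$, of degree at most $d$, with $|\phi_i|\le2\delta$ on $J$ and*

$$\min_i|y-\phi_i(x)|\le\delta^m\quad\text{for all }x+iy\in Z\cap B_2\text{ with }x\in J. \tag{3.1}$$

It is essential that the number of graphs does not depend on $m$. We begin with a reduction and some conventions.

Normalize $\sup_{B_4}|f|=1$. We may assume that $Z$ meets $B_2$, so that $u\le C$ in $B_3$. Choose a polynomial $\psi$, with bounded degree and coefficients, such that $\Delta\psi=-f$. Put $v=u+\psi$ in $\Sigma=\{|y|\le\delta\}$.

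In each cap $B_4\cap\{\pm y\ge\delta\}$, either $u>0$ or $u\equiv0$. In the first case put $v=u+\psi$ there. In the second, let $v$ be the harmonic polynomial with the same Cauchy data as $\psi$ on $y=\pm\delta$. Then $v\in C^1(B_3)$, $|v|\le C$, and

$$v\text{ is superharmonic},\qquad v\ge\psi\text{ on }\Sigma,\qquad v\text{ is harmonic off }\Sigma\cap\{v=\psi\}. \tag{3.2}$$

Set

$$r=\delta^{1/5},\qquad \tau=\delta^n,\qquad n=4M(m+2).$$

A small $\alpha>0$ will be chosen at the end. Constants, degrees and tameness bounds may depend on $M,m,\alpha$, and $\delta$ is small in terms of them.

We refine partitions in two ways, always leaving short intervals alone.

- To *split* an interval is to cut it at boundedly many points.
- To *subdivide* $I$ is to cut it into at most $\delta^{-2\alpha}$ intervals $J$, each of which is short or satisfies $|J|\le\delta^\alpha\operatorname{dist}(J,\partial I)$. Geometric grading toward the ends achieves this.

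Let $B_I$ be the disc with diameter $I$; multiples such as $8J$ and $8B_J$ are concentric. Taylor's theorem and (2.2) give two rules.

(A) A function harmonic or holomorphic in $B_I$ and bounded by $C$ is, after one subdivision, within $\tau^2$ of a polynomial of the same kind and of bounded degree on $8B_J$, for each long $J$.

(B) A tame function on $I$ bounded by $C$ is, after splitting and one subdivision, within $\tau^2$ of a polynomial of bounded degree on $8J$, for each long $J$.

We also use a maximum principle for thin regions.

(C) Let $O$ be an open subset of $\{|x-x_0|<\delta^a,\ |y|<r\}$. Let $q\le C$ be continuous on $\bar O$ and subharmonic in $O$. If $q\le\theta$, with $\theta\geq0$, on the part of $\partial O$ where $|x-x_0|<\delta^a$, then $q\le\theta+\tau^2$ on $O\cap\{x=x_0\}$.

This follows by comparison with $\theta+Ce^{-\delta^a/r}\cosh((x-x_0)/r)\cos(y/r)$.

Three conditions on an interval $I$ will occur.

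$(H_\eta)$ There is a harmonic $H$ with $|v-H|\le\eta$ in $B_I$.

$(K_\mu)$ There is $H$, harmonic and bounded by $C$ in $2B_I$, with

$$v-H\le\mu(r^2-|y|)\ \text{ on }I\times[-r,r],\qquad v-H\ge-\mu r^2\ \text{ on }I\times[-\delta,\delta].$$

$(P_\eta)$ Each of the functions $v(\cdot,\pm\delta)$ is within $\eta$, on $I$, of a polynomial of bounded degree.

Condition $(K_\mu)$ says that $v$ has a definite crease along the strip.

**LEMMA 3.2.** *Suppose that $(H_\eta)$ holds on a long interval, with $\tau\le\eta\le C$. After splitting and at most three subdivisions, each long interval satisfies either $(H_{\eta'})$ with $\eta'=C\delta^{1/20}\eta$, or $(K_\mu)$ with $\mu r^2\ge\tau^2$.*

*Proof.* By (A), we may take $H$ to be a harmonic polynomial, with $|v-H|\le2\eta$. The function

$$\Psi(x)=\max_{|y|\le\delta}(\psi-H)(x,y)$$

is tame and at most $2\eta$. Split so that, on each piece, the least maximizer $y(x)$ is continuous and either $\Psi<-2\eta$ or $\Psi\ge-2\eta$. In the first case $v>\psi$ in the strip, so $v$ itself is harmonic.

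In the second case, (B) gives a polynomial $p$ with $|\Psi-p|\le\tau^2$ on $8J$. Then $|p|\le C\eta$ on $8B_J$, and $|\operatorname{Re}p(z)-p(x)|\le C\eta\delta/|J|$ on $\Sigma\cap8B_J$. Rescale $B_J$ to $B_1$, so that the strip has half-width $\delta'=2\delta/|J|$, and put

$$V=(v-H-\operatorname{Re}p)/\eta.$$

In $B_8$, this function is superharmonic and $|V|\le C$. Moreover $V\le C\delta'$ on the support of $\Delta V$, and $V\ge-C\delta'$ on the graph of the maximizer.

Beurling's estimate [1, Chapter 3] states the following. A continuous subharmonic function in $B(z,1)$ that is at most $1$, and is nonpositive on a curve joining $B(z,t)$ to the boundary, is at most $C\sqrt t$ at $z$. Hence $V\ge-C\sqrt{\delta'}$ on the strip in $B_7$. Add this constant to $V$. Now $V\ge0$ on the real axis, and the minimum principle in each half-disc gives $V\ge-C|y|$ in $\bar B_6$.

Let $S$ solve the Signorini problem in $B_6$ with boundary values $V$. Thus $S$ is the least superharmonic function with these boundary values that is nonnegative on the axis. Then $-C|y|\le S\le V$. The difference $V-S$ is subharmonic off the support of $\Delta V$, and is at most $C\sqrt{\delta'}$ on that support. Therefore

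$$0\le V-S\le C\sqrt{\delta'}. \tag{3.3}$$

By [15, Chapter 9], $S$ is $C^1$ on each closed half of $B_5$, with $|\nabla S|\le C$, and is harmonic off its zeros on the axis. Its odd part in $y$ is harmonic. Its even part $e$ satisfies $e_y\le0$ and $e_xe_y=0$ on the upper side of the axis. So

$$F=(e_x-ie_y)^2$$

extends by reflection to a bounded holomorphic function in $B_5$, and $-\Delta S$ is the measure $2\sqrt{\max(-F,0)}\,dx$ on the axis.

Put $\kappa=\delta^{1/20}$. Approximate $F$ by polynomials, using (A), and split where they equal $-\kappa^2$. On each long piece $J'$, either $F\ge-2\kappa^2$ or $F\le-\kappa^2/2$.

In the first case, the potential of the part of $\Delta S$ on $J'$ is at most $C\kappa$ in absolute value. With (3.3), this gives $(H_{\eta'})$.

In the second case, $e=0$ on $J'$. Since $F$ is Lipschitz, its continuous square root satisfies $e_y\le-\kappa/2$ above $J'$ for $0\le y\le c\kappa^2$. Consequently

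$$-C|y|\le e\le-\kappa|y|/2\quad\text{for }x\in J',\ |y|\le c\kappa^2.$$

Return to the original variables, where $c\kappa^2|J|/2>r$. By (3.3), $v$ is the sum of a bounded harmonic function, $\eta e$, and an error $O(\eta\sqrt{\delta'})$. Take $\mu=\eta\kappa/|J|$. The error divided by $\mu$ is at most $C\delta^{9/20}$, which is much smaller than $r^2$. Hence $(K_\mu)$ holds, and $\mu r^2\ge\tau^2$. ∎

The next lemma constructs an accurate approximate solution from one-dimensional problems. It needs no information on the number or nondegeneracy of the contacts.

**LEMMA 3.3.** *Let $q_\pm$ be polynomials of bounded degree with $|q_\pm|\le C$ on a long interval. After splitting, each long piece $J$ has the following property. There is a continuous tame function $w$ on $J\times[-r,r]$ with $|w|\le C$ and $w(\cdot,\pm r)=q_\pm$. On the part of this rectangle at distance at least $\tau$ from its vertical sides, there is a continuous superharmonic $\hat w$ such that*

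$$|\hat w-w|\le\tau^2,\qquad \hat w\ge\psi-\tau^2\text{ on }\Sigma,\qquad \hat w\text{ is harmonic off }\Sigma\cap\{\hat w\le\psi+\tau^2\}. \tag{3.4}$$

*Proof.* Use the variable $Y=y/r\in[-1,1]$. Consider tame functions that, for each $x$, are piecewise polynomial in $Y$, of bounded degree and with boundedly many pieces. After splitting, their breakpoints and coefficients are smooth tame functions of $x$. Let $\|E\|_l$ be the supremum, away from the breakpoints, of $|\partial_Y^iE|$ for $i\le l$.

Put $A=\delta^{-2a}$. We claim that, after removing boundedly many short intervals,

$$\|\partial_xE\|_l\le A\|E\|_{l+1}. \tag{3.5}$$

It suffices to treat $l=0$ and $\|E\|_1>0$. Let $U$ be the tame set of $x$ for which $|E_x(x,Y)|>A\|E\|_1$ at some $Y$ other than a breakpoint. Select such a $Y(x)$ tamely. Piecewise monotonicity gives

$$A\|E\|_1|U|\le\int_U\left|\frac d{dx}E(x,Y(x))\right|+\|E\|_1\int_U|Y'|\le C\|E\|_1.$$

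So $|U|\le C\delta^{2a}$, which proves the claim.

Let $G$ be the inverse of $-\partial_Y^2$ with zero values at $Y=\pm1$. For $T$ continuous in $Y$, let $\mathcal ET$ be the least function $w$ such that, for each $x$,

$$w-T\text{ is concave in }Y,\qquad w\ge\psi\text{ for }|Y|\le\delta/r,\qquad w(\pm1)=q_\pm.$$

Both operations preserve our class. The second does so because a concave envelope is affine off its contact set. Comparison, together with the fact that $w-T$ is affine for $1/2\le|Y|\le1$, gives

$$\|\mathcal ET-\mathcal ET'\|_0\le2\|T-T'\|_0,\qquad \|\mathcal ET\|_1\le C(1+\|T\|_1).$$

Starting from $w_0=0$, define

$$T_j=r^2\partial_x^2Gw_j,\qquad w_{j+1}=\mathcal ET_j.$$

Since $w_j$ is continuous, the polynomials representing $Gw_j$ on the two sides of a breakpoint $Y=\phi(x)$ differ by a multiple of $(Y-\phi(x))^3$. Hence $T_j$ is continuous, and its defining derivative is also the distributional one.

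Apply (3.5) twice to $Gw_j$ and to $G(w_j-w_{j-1})$. Since $Cr^2A^2\le r$, we obtain

$$\|w_j\|_1\le C,\qquad \|w_{j+1}-w_j\|_0\le Cr^j$$

for $j\le50n+1$, after removing boundedly many short intervals. Take $j=50n$ and $w=w_{j+1}$. A last use of (3.5) gives $|w_x|\le CA$.

In the original variables,

$$-\Delta w=\nu-\partial_x^2(w_{j+1}-w_j),\qquad |w_{j+1}-w_j|\le C\tau^{10},$$

where $\nu=-\partial_y^2(w-T_j)$ is a nonnegative measure supported in $\Sigma\cap\{w=\psi\}$.

Mollify in $x$ at scale $\tau^3$. This changes $w$ by $O(A\tau^3)$, moves the support of $\nu$ horizontally by at most $\tau^3$, and makes the last term $O(\tau^4)$. Removing the Newtonian potential of that term gives (3.4). ∎

**LEMMA 3.4.** *Suppose that $(P_\eta)$ holds on a long interval, with $\tau\le\eta\le C$. After splitting and two subdivisions, each long interval $J$ carries a continuous tame $w$ with $|v-w|\le5\eta$ on $J\times[-\delta,\delta]$. If also $(K_\mu)$ holds and $\eta\le2\mu r^2$, then $|v-w|\le Cr\eta$ there.*

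*Proof.* Let $p_+$ be the polynomial for $y=\delta$. In the upper half of $B_I+i\delta$, the function $v-\operatorname{Re}p_+(z-i\delta)$ is bounded and harmonic, and its absolute value on the diameter is at most $\eta$. It is therefore within $\eta$ of a bounded harmonic function vanishing on the diameter. The latter extends by reflection.

Argue in the same way below the strip. By (A), after one subdivision, $v(\cdot,\pm r)$ is within $2\eta$ of polynomials $q_\pm$. Apply Lemma 3.3.

Let $(v_1,v_2)$ be either $(v,\hat w)$ or $(\hat w,v)$, and put $O=\{v_1-v_2>2\tau^2\}$. By (3.2) and (3.4), $v_1$ is harmonic in $O$, so $v_1-v_2$ is subharmonic there. On $y=\pm r$ this difference is at most $3\eta$. By (C), $|v-\hat w|\le4\eta$ at distance at least $2\delta^a$ from the vertical sides.

Under the additional hypothesis, $b=(v_1-H)/\mu$ is harmonic in $O$. It satisfies $b\le9r^2-|y|$, and $b\ge-9r^2$ on $\Sigma$. Thus

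$$q=v_1-v_2+\frac{4\eta}r(b-9r^2)$$

is subharmonic in $O$ and at most $4\eta$. It is nonpositive on $y=\pm r$, and at most $2\tau^2$ where $v_1-v_2=2\tau^2$.

Another use of (C) gives $v_1-v_2\le72r\eta+3\tau^2$ on $\Sigma$, at distance at least $3\delta^a$ from the vertical sides. The second subdivision keeps all long intervals this far from the sides. ∎

*Proof of Theorem 3.1.* Condition $(H_C)$ holds on $[-2,2]$. Apply Lemma 3.2 repeatedly. After at most $25n$ rounds, each long interval satisfies $(H_\tau)$ or $(K_\mu)$. By (A), we obtain $(P_{2\tau})$ in the first case and $(P_{2\mu r^2})$ in the second.

In the second case, Lemma 3.4 and (B) replace $(P_\eta)$ by $(P_{Cr\eta})$ as long as $\eta\ge\tau$, and $(K_\mu)$ passes to subintervals. After at most $6n$ further rounds, $(P_{2\tau})$ holds on every long interval. Lemma 3.4 now gives a continuous tame $\tilde u=w-\psi$ with

$$|u-\tilde u|\le10\tau\quad\text{on }J\times[-\delta,\delta].$$

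It remains to locate $Z$. For each $x$, the set $\{|y|\le\delta:\ f\ge\sqrt\tau\}$ has at most $M+1$ components. In each component that meets $\{\tilde u\le10\tau\}$, take the lowest and highest points of the intersection. After splitting, these form continuous tame graphs, which bound at most $M+1$ bands.

The bands contain every point of $Z$ at which $f\ge\sqrt\tau$. In a band, $u$ is subharmonic, and $u\le20\tau$ on its two edges. By (C), $u\le21\tau$ in the band at distance at least $\delta^a$ from its ends. By (iii), the points of $Z$ there lie within $C\tau^{1/4}$ of an edge.

At the remaining points of $Z$ we have $|f|\le\sqrt\tau$. Write $f=\sum c_i(x)y^i$. Some $c_i$ has norm bounded below. By (2.3), $\max_i|c_i(x)|\ge\tau^{1/4}$ outside boundedly many intervals of total length $C\tau^{1/(4M)}$, and these intervals are short.

For the other $x$, (2.3) shows that $\{|y|\le\delta:\ |f|\le\sqrt\tau\}$ consists of at most $M+1$ intervals, each of length at most $C\tau^{1/(4M)}$. Their lower endpoints give at most $M+1$ further tame graphs.

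Apply (B) to these at most $3M+3$ functions. The resulting polynomials are bounded by $2\delta$ on $8J$, so their slopes there are at most $C\delta^{1-a}$. Since $\tau^{1/(4M)}=\delta^{m+2}$, we obtain (3.1).

Each interval has undergone at most $200n$ subdivisions, a bound independent of $\alpha$. There are therefore at most $C\delta^{-400n\alpha}$ intervals. Choose $\alpha=\min(\gamma,a)/(800n)$. ∎

## 4. Free Boundary Approximation

A *polynomial arc of degree $d$* is the image of a compact interval under a complex polynomial of degree at most $d$. Points are allowed.

**THEOREM 4.1.** *Given $M\ge1$ and $\beta>0$, there are $d$ and $C$, depending only on $M$ and $\beta$, with the following property. Let $(u,f)$ be a solution in $B_2$, where $f$ is a nonzero polynomial of degree at most $M$. For every $\rho\in(0,1)$, the set $Z\cap\bar B_1$ lies within distance $\rho$ of the union of at most $C\rho^{-\beta}$ polynomial arcs of degree $d$ and length at most one.*

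Assume $\beta\le1$. Choose, in this order,

$$L=\lceil12/(a\beta)\rceil,\quad M'=(M+2)L,\quad K=3M'+3,\quad m=L^K,\quad \gamma=a\beta/4.$$

Let $\delta_0$ be small enough for Theorem 3.1 with the parameters $M',m,\gamma$, and for the estimates below.

A *chart* is a complex polynomial $\chi$ of degree at most $L$ with $|\chi'/\chi'(0)-1|\le1/100$ in $B_5$. Its *radius* is $R=|\chi'(0)|$. A *tube* is a pair $(\chi,\delta)$, with $0<\delta\le\delta_0$, such that

$$z\in\bar B_4\ \text{ and }\ \chi(z)\in Z\quad\text{imply}\quad|y|<\delta.$$

The tube *covers* $\chi(B_1)$, and its *weight* is $(R\delta^{a/2})^\beta$. A disc of radius $R$ has weight $R^\beta$.

Apart from $B_1$ itself, we use only discs and tubes that have radius at most $1/100$ and meet $\bar B_1$. Any that miss $\bar B_1$ are discarded. All the enlargements used below then lie in $B_2$.

**LEMMA 4.2.** *The part of $Z$ covered by a tube $(\chi,\delta)$ of radius $R$ can be covered by at most $C\delta^{-\gamma}$ discs and finitely many tubes. These have radii at most $R/2$, and their total weight is at most half that of the given tube. Moreover:*

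(a) *each new tube, of radius $R_1$ and parameter $\delta_1$, satisfies $R_1\delta_1\ge R\delta^m$;*

(b) *the points not covered by the discs lie within $2R\delta^m$ of at most $C\delta^{-\gamma}$ polynomial arcs of bounded degree and length at most one.*

*Proof.* The pair $(u\circ\chi,\ |\chi'|^2f\circ\chi)$ is a solution whose force has degree at most $M'$. Apply Theorem 3.1 to it.

Let $X$ consist of the endpoints of the partition, together with the real parts, lying in $[-2,2]$, of the complex roots of all nonzero differences $\phi_i-\phi_j$. Take the discs $B(\chi(x),2R\delta^a)$ for $x\in X$. Their total weight is at most $C\delta^{-\gamma}R^\beta\delta^{a\beta}$, which is less than a quarter of the given weight. The images of the graphs under $\chi$ give (b).

Consider $z_1=x_1+iy_1\in B_1\cap\chi^{-1}(Z)$ with $\operatorname{dist}(x_1,X)\ge\delta^a$. Choose one of the polynomials, $\phi$, with $|y_1-\phi(x_1)|\le\delta^m$. Put $\sigma_j=\delta^{L^j}$. The numbers $|\phi_i(x_1)-\phi(x_1)|$ for the other polynomials are fewer than $K$, so they miss one of the intervals $(\sigma_{j+1},\sigma_j]$, $0\le j<K$. Write $\sigma=\sigma_j$.

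By the choice of $X$, each $|\phi_i-\phi|$ changes by at most a factor of two on $|x-x_1|\le\sigma$. So it stays below $2\sigma^L$ or above $\sigma/2$. The slopes are small and $\delta^m\le\sigma^L$. It follows that $\chi^{-1}(Z)\cap B(z_1,\sigma/4)$ lies within vertical distance $3\sigma^L$ of the graph of $\phi$.

Put $t=\sigma/100$ and

$$\Theta(z)=x_1+tz+i\phi(x_1+tz).$$

This map sends the real axis to that graph, and $\Theta'/t=1+O(\delta^{1-a})$ for $|z|\le\delta^a/t$. Cauchy's estimates on this disc bound the $l$-th Taylor coefficient of $\chi\circ\Theta$ by $CRt\,\sigma^{(1-a)(l-1)}$ for $l\ge1$.

Let $\chi_1$ be the Taylor polynomial of $\chi\circ\Theta$ of degree $L$. It is a chart with radius between $R\sigma/200$ and $R\sigma/50$, and it differs from $\chi\circ\Theta$ by at most $CRt\sigma^{(1-a)L}$ in $B_5$. Hence $(\chi_1,\sigma^{L/2})$ is a tube. It covers $\chi(B(z_1,\sigma/200))$ and satisfies (a).

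For each $j$, at most $C\sigma_j^{-2}$ such tubes are needed. Their total weight is at most

$$CR^\beta\sum_{j<K}\sigma_j^{La\beta/4-2}\le CR^\beta\delta.$$

This too is less than a quarter of the given weight. ∎

**LEMMA 4.3.** *Fix a solution as in Theorem 4.1, and let $\varepsilon\in(0,1)$ and $\delta\in(0,\delta_0]$. Then $Z\cap\bar B_1$ is a countable union of sets $E$ with the following property. There is $t_E\in(0,1/100]$ such that, for $z\in E$ and $t\le t_E$, either $E\cap B(z,t)\subset B(z,\varepsilon t)$, or there is a tube $(\chi,\delta)$ of radius $t$ with $\chi$ affine and $\chi(0)=z$.*

*Proof.* Let $l\ge0$ be the order of vanishing of $f$ at $z\in Z$, and put

$$u_t(\zeta)=t^{-l-2}u(z+t\zeta),\qquad f_t(\zeta)=t^{-l}f(z+t\zeta).$$

As $t\to0$, $f_t$ tends to a nonzero homogeneous polynomial, and $\partial_tf_t$ stays bounded. By (ii), the $u_t$ are precompact in $C^1_{\rm loc}$. So Weiss's quantity

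$$W(t)=\int_{B_1}(|\nabla u_t|^2+2f_tu_t)-(l+2)\int_{\partial B_1}u_t^2$$

is bounded. Since $\partial_tu_t=0$ wherever $u_t=0$, integration by parts gives

$$W'(t)=\frac2t\int_{\partial B_1}\big(\zeta\cdot\nabla u_t-(l+2)u_t\big)^2+2\int_{B_1}u_t\,\partial_tf_t .$$

The last term is bounded, so the first is integrable at $t=0$. Every limit of $u_t$ is therefore homogeneous of degree $l+2$. Consequently

$$\omega(z,t)=\frac{\sup_{B_{20}}\big(|\zeta\cdot\nabla u_t-(l+2)u_t|+|\zeta\cdot\nabla f_t-lf_t|\big)}{\sup_{B_1}|f_t|}\longrightarrow0 .$$

We claim that there is $\varepsilon'>0$ with the following property. Suppose that $z,z'\in Z\cap\bar B_1$ have the same order $l$, that $\varepsilon t\le|z-z'|\le t\le1/100$, and that $\omega(z,t),\omega(z',t)\le\varepsilon'$. Then $Z\cap\bar B(z,4t)$ lies at distance less than $\delta t$ from the line through $z$ and $z'$.

Otherwise, rescale a sequence of counterexamples about $z$, normalize the force, and pass to a limit by (ii). The normalizations at $z$ and $z'$ are comparable, since $f$ has bounded degree. The limit $(u_0,f_0)$ satisfies Euler's identities in $B_{10}$ about two distinct points. Subtracting them shows that $u_0$ and $f_0$ are constant in the direction joining the points.

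Taking this direction as the real axis, we have $f_0=cy^l$ with $c\ne0$, and $u_0=c_\pm|y|^{l+2}$ on the two sides. The set $Z$ of the limit thus lies in the axis, contrary to Lemma 2.2.

For each $l\le M$ and $j\ge100$, take for $E$ the points of order $l$ with $\omega(z,t)\le\varepsilon'$ for all $t\le t_E=1/j$. ∎

**LEMMA 4.4.** *For every solution as in Theorem 4.1, the set $Z\cap\bar B_1$ is covered by at most $C(M,\beta)$ discs and tubes of total weight at most $1/2$.*

*Proof.* First fix the solution. Choose $\varepsilon,\delta$ with $(2\varepsilon)^\beta\le1/2$ and $2\delta^{a/2}\le1$, and let $E$ be one of the sets of Lemma 4.3. Let $W_E<\infty$ be the infimum of the total weights of countable covers of $E$ by discs and tubes of radius at most $t_E/2$.

In any such cover, replace each tube using Lemma 4.2. A disc of radius $t$ that meets $E$ at $z$ is contained in $B(z,2t)$. Replace it by $B(z,2\varepsilon t)$ or by a tube of radius $2t$, according to Lemma 4.3. In the latter case the tube has weight at most $t^\beta$, and we apply Lemma 4.2 to it.

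The new cover is admissible and has at most half the weight. Hence $W_E\le W_E/2$, so $W_E=0$. Taking a countable union, we cover $Z\cap\bar B_1$ with total weight at most $1/2$. By compactness, finitely many elements suffice.

Suppose that their number had no uniform bound. Take a sequence of solutions requiring more and more elements, normalized by $\sup_{B_2}|f|=1$. By (ii), a subsequence converges to a solution with nonzero force. By Lemma 2.2, a finite cover for the limit is also a cover for all late terms, and its tubes remain tubes. This is a contradiction. ∎

*Proof of Theorem 4.1.* Build a tree with root $B_1$. Call a disc *active* if $R>\rho$, and a tube *active* if $R\delta>\rho$. Treat the nodes as follows.

- For an inactive disc, record its center. For an inactive tube, record the arc $\chi([-1,1])$.
- For an active disc, the children are given by Lemma 4.4, rescaled.
- For an active tube with $R\delta^m>\rho$, the children are the discs and tubes of Lemma 4.2. These tubes are active by (a).
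- For an active tube with $R\delta^m\le\rho$, the children are only the discs of Lemma 4.2, and we record the arcs in (b).

The total weight at least halves in each generation, and an active node has weight greater than $\rho^\beta$. So there are at most $2\rho^{-\beta}$ active nodes.

An active tube has $\delta>\rho$. Hence each active node, together with its inactive children, produces at most $C\rho^{-\gamma}\le C\rho^{-\beta}$ records. The $C\rho^{-2\beta}$ recorded arcs have bounded degree, and $Z\cap\bar B_1$ lies within $2\rho$ of their union. Replacing $\rho$ by $\rho/2$ and $\beta$ by $\beta/2$ completes the proof. ∎

## 5. Restricted Range Approximation

We return to problem (1.1). The *cells* of a family of real algebraic curves are the components of the complement of their union. A family of $N$ curves of bounded degree has $O(N^2)$ cells [2].

**THEOREM 5.1.** *Let $f\in C^s(\bar D)$ for an integer $s\ge2$, and let $\beta>0$. There are $d=d(s,\beta)$ and $C$ such that, for every $\varepsilon\in(0,1)$, some family of at most $C\varepsilon^{-2/s-\beta}$ curves of degree at most $d$ has a union of cells $E\subset\Lambda$ satisfying*

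$$\int_{\Lambda\setminus E}f\le\varepsilon. \tag{5.1}$$

Thus $0\le f1_E\le\lambda^*$. This is the kind of one-sided approximation that [11, Corollary 5.7] provides on an interval.

*Proof.* Assume $\beta\le1$. Cover $\Lambda$ by $O(t^{-2})$ grid squares $Q$ of small side $t$. Let $B$ be the disc of radius $t$ concentric with $Q$. Choose a nonzero polynomial $f_1$ of degree at most $s-1$ with

$$f-Ct^s\le f_1\le f\quad\text{in }2B.$$

Let $u_1$ solve the obstacle problem in $2B$ with force $f_1$ and boundary values $u^*$. Denote its contact set and multiplier by $\Lambda_1$ and $\lambda_1$.

The comparison principle gives $0\le u_1-u^*\le Ct^{s+2}$. Hence $\Lambda_1\subset\Lambda$ and $\lambda^*-\lambda_1\ge f1_{\Lambda\setminus\Lambda_1}\ge0$ in $2B$. Take a nonnegative cutoff $\zeta$, supported in $2B$ and equal to one on $B$, with $|\Delta\zeta|\le Ct^{-2}$. Then

$$\int_{B\cap(\Lambda\setminus\Lambda_1)}f\le\int\zeta(f-f_1)+\int(u_1-u^*)\Delta\zeta\le Ct^{s+2}. \tag{5.2}$$

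Apply Theorem 4.1 to $u_1$, rescaled, with $\rho=t^{2s}$ and exponent $\beta/2$. The set $\partial\Lambda_1\cap\bar Q$ lies in the closed $\rho t$-neighborhoods of $Ct^{-s\beta}$ arcs. These neighborhoods have total area at most $Ct^{-s\beta}\rho t^2\le Ct^{s+2}$. Each is tame, so its boundary lies in an algebraic curve of bounded degree.

Take these curves for all $Q$, together with the lines containing the sides of the squares. Let $E$ be the union of the cells contained in $\Lambda$. A cell in $Q$ that lies outside the neighborhoods and meets $\Lambda_1$ is contained in $\Lambda_1$. Summing (5.2) and the area bounds gives $\int_{\Lambda\setminus E}f\le Ct^s$. There are $O(t^{-2-s\beta})$ curves. Choose $t=c\varepsilon^{1/s}$. ∎

**REMARK 5.2.** For smooth $f$, it follows that the mass of $\lambda^*$ outside the $j$ heaviest components of $\Lambda$ decays faster than every power of $j$. This property takes the place of the finite alternation hypothesis of [11].

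As in [11, Corollary 5.8], we next preserve both the sign of the multiplier and its mass on each grid element.

**LEMMA 5.3.** *Let $k\ge2$ and $f\in C^{k-1}(\bar D)$, and let $E\subset\Lambda$ be measurable. For small $h$, there is $\lambda^I\ge0$, vanishing off $E$ and equal to a polynomial of degree at most $k-2$ on $E\cap T$ for each square $T$ of the uniform grid of spacing $h$, such that*

$$\|\lambda^I-f1_E\|_{-1}\le Ch^k. \tag{5.3}$$

*The constant does not depend on $E$.*

*Proof.* Suppose that $A=E\cap T$ has positive measure. Choose $p$ of degree at most $k-2$ with $f\le p\le f+Ch^{k-1}$ on $T$. Choose $\theta\in[0,1]$ with $\theta\int_Ap=\int_Af$, and put $\lambda^I=\theta p$ on $A$.

Rescale $T$ to the unit square. Then $(1-\theta)\|p\|_{L^1(A)}\le Ch^{k-1}|A|$. Applying (2.3) to the part of $A$ where $p$ is at most twice its mean gives

$$\sup_T|p|\le C|A|^{1-k}\|p\|_{L^1(A)}.$$

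Interpolating between these bounds yields $\|(1-\theta)p\|_{L^q(A)}\le Ch^{k-1}$ for $q=k/(k-1)$.

Thus $(\theta p-f)1_A$ has mean zero and $L^q$ norm $O(h^{k-1})$. The Sobolev–Poincaré inequality gives, in the original variables,

$$\left|\int_A(\theta p-f)\varphi\right|\le Ch^{k+1}\|\nabla\varphi\|_{L^2(T)}.$$

Summing over the $O(h^{-2})$ squares proves (5.3). ∎

**COROLLARY 5.4.** *Let $f\in C^\infty(\bar D)$ and $\beta>0$, and let $D'$ be a polygon with closure in $D$. There are $d=d(\beta)$ and $C$ such that, for every $\varepsilon\in(0,1)$, there is a continuous $v\ge0$ on $D'$ with*

$$\|u^*-v\|_{W^{1,\infty}(D')}\le\varepsilon,$$

*which is a polynomial of degree at most $d$ on each cell of a family of at most $C\varepsilon^{-\beta}$ curves of degree at most $d$.*

*Proof.* Assume $\beta\le1/10$ and that $\varepsilon$ is small. Let $\mathcal N$ be the Newtonian potential, so that $-\Delta\mathcal N=I$. It maps $L^3(D)$ boundedly into $W^{1,\infty}(D')$. The function $u^*-\mathcal N\lambda^*$ is smooth in $D$ and is handled by Lagrange interpolation.

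Theorem 5.1 gives $E$, cut out by $N\le C\varepsilon^{-\beta}$ curves, with $\|\lambda^*-f1_E\|_{L^3}\le C\varepsilon$. It remains to approximate $\mathcal N(f1_E)$. Fix an integer $n$, large in terms of $\beta$.

Within a large square, remove a set $X$ of $O(N^2)$ points so that the curves become disjoint arcs with endpoints in $X$. We may arrange that each arc is a graph $y=\phi(x)$ or $x=\phi(y)$, with $|\phi'|\le1$ and with derivatives of constant sign up to order $n+1$. By (2.2), $|\phi^{(j)}|\le C\operatorname{dist}(\cdot,X)^{1-j}$ for $1\le j\le n$.

Take a smooth Whitney partition of unity on discs of radius comparable to $\varepsilon^\beta\min(1,\operatorname{dist}(\cdot,X))$. Keep the discs that meet $\Lambda$ at distance at least $\varepsilon^2$ from $X$. The omitted area is $O(\varepsilon^3)$.

In each remaining disc, $1_E$ is a constant plus a signed sum of indicators of one side of the arcs that cross it. Replace each $\phi$ by its Taylor polynomial of degree $n-1$. Up to an $L^3$ error $O(\varepsilon)$, we have written $f1_E$ as a sum of $O(\varepsilon^{-6\beta})$ terms $b1_{\{P>0\}}$.

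After rescaling its disc to $B_1$, each $b$ is supported in $B_1$ and has bounded derivatives of every fixed order. The polynomial $P$ is $1$, $y-\phi(x)$ or $x-\phi(y)$, with bounded degree and coefficients.

If $P\ne1$, then $|\nabla P|\ge1$. Write $P_+^0=1_{\{P>0\}}$. For smooth $A$ and $j\ge0$,

$$\Delta(AP_+^{j+2})=(j+2)(j+1)|\nabla P|^2AP_+^j+A_1P_+^{j+1},$$

where $A_1$ is smooth and supported in the support of $A$. Eliminating successive powers gives

$$\mathcal N(b1_{\{P>0\}})=AP_+^2+\mathcal Nb_1,$$

with $A$ and $b_1$ supported in $B_1$ and bounded in $C^n$. For $P=1$, take $A=0$ and $b_1=b$.

The derivatives of $A$ and $\mathcal Nb_1$ of order $n$ are $O((1+|z|)^{-n})$. Interpolate both, with degree $n-1$, on a shape-regular triangulation of local size $\varepsilon^\beta(1+|z|)$. This takes $O(\varepsilon^{-3\beta})$ triangles and has error $O(\varepsilon^{(n-1)\beta})$ in $W^{1,\infty}$.

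Sum over all terms, and take as curves all the sets $P=0$ and all lines containing an edge. We obtain a continuous piecewise polynomial with $O(\varepsilon^{-9\beta})$ curves and error $O(\varepsilon)$. Adding a constant $O(\varepsilon)$ makes it nonnegative. Renaming $\varepsilon$ and $\beta$ completes the proof. ∎

## 6. Control and State Error

Given $k\ge2$, $N$ and $d$, let $S^h$ be the following set of nonnegative functions on $D$. A function belongs to $S^h$ if, for some choice of at most $N$ curves of degree at most $d$, it is a polynomial of degree at most $k-2$ on each cell formed by these curves and the uniform grid of spacing $h$.

A *dual approximation* is any $\lambda^h\in S^h$ with

$$\mathcal L(\lambda^h)\ge\sup_{S^h}\mathcal L-h^{2k}. \tag{6.1}$$

The associated state is $u^h=u(\lambda^h)$.

The table lists our results. In each row, $\beta>0$ is arbitrary, and $d$ depends only on $k$, $\beta$ and, in Result 1, on $s$. The constants do not depend on $h$, which is small.

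| Result | Function approximated | Degree on a cell | Number of curves $N$ | Order |
|---|---|---|---|---|
| 1 | multiplier | $k-2$ | $Ch^{-4k/s-\beta}$ | $k$ |
| 2 | multiplier | $k-2$ | $Ch^{-\beta}$ | $k$ |
| 3 | state | $d$ | $Ch^{-\beta}$ | $k$ |

Results 1 and 2 assert that every dual approximation satisfies

$$\|\nabla u^h-\nabla u^*\|\le Ch^k,\qquad 0\le\mathcal C(u^*)-\mathcal L(\lambda^h)\le Ch^{2k}. \tag{6.2}$$

Result 3 asserts the existence of a continuous, nonnegative, piecewise polynomial $v^h$ on $D'$ with $\|u^*-v^h\|_{W^{1,\infty}(D')}\le h^k$.

**REMARK 6.1.** By Bézout's theorem, the curves add only $O(N/h+N^2)$ cells to the uniform grid. This is $o(h^{-2})$ when $s>4k$ and $\beta$ is small. The order in (6.2) is then attained with asymptotically no more cells than the uniform grid has.

### Assumptions

Throughout, $D$ is a bounded planar Lipschitz domain, and $g$ is Lipschitz and positive on $\partial D$. In addition:

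1. For Result 1, $f\in C^s(\bar D)$ for an integer $s\ge k$.
2. For Result 2, $f\in C^\infty(\bar D)$.
3. For Result 3, $f\in C^\infty(\bar D)$, and $D'$ is a polygon with closure in $D$.

*Proof of Result 1.* Apply Theorem 5.1 with $\varepsilon=h^{2k}$ and with $\beta/(2k)$ in place of $\beta$. Since $0\le f\le C$ on $\Lambda$, (5.1) gives $\|\lambda^*-f1_E\|\le Ch^k$. Lemma 5.3 then gives $\lambda^I\in S^h$ with $\|\lambda^I-\lambda^*\|_{-1}\le Ch^k$.

Since $\lambda^I$ vanishes off $\Lambda$, we have $\langle\lambda^I,u^*\rangle=0$. By Lemma 2.1 and (6.1),

$$\tfrac12\|\nabla(u^h-u^*)\|^2\le\mathcal C(u^*)-\mathcal L(\lambda^h)\le\mathcal C(u^*)-\mathcal L(\lambda^I)+h^{2k}\le Ch^{2k}.$$

This is (6.2). ∎

*Proof of Result 2.* Apply Result 1 with exponent $\beta/2$ and $s\ge\max(k,8k/\beta)$. ∎

*Proof of Result 3.* Apply Corollary 5.4 with $\varepsilon=h^k$ and exponent $\beta/k$. ∎
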